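# Stabilizing Information Agents without Negation: Tight Message Bounds for Counting and Directed Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Dung, Hanh and Thang model cooperating agents as logic programs that keep pushing their conclusions to one another. They show that such a system stabilizes if its I/O graph is finite and acyclic. We ask how many atoms a stabilizing system must exchange to answer a monotone query when its programs, of any size, contain no negation.

- If $n$ agents on a line sense one atom each, majority takes $\Theta(\sqrt n)$ atoms on the busiest link. With negation, $O(\log n)$ suffice. The same bounds hold for a distance query on a routing network of degree three.
- If $k$ routers lie between a source and a target, and each directed link is sensed only at its receiving end, reachability takes $\Theta(k)$ atoms from the busiest router. With negation, $O(\log k)$ suffice.
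- On tree networks with private sensors, removing negation from a finite acyclic system with $w$ atoms per link takes exactly $2^w-1$ atoms on the busiest link in the worst case. If either restriction on the network and sensors is dropped, there is no bound in terms of $w$.

The lower bounds allow cyclic I/O graphs, and the matching systems are finite and acyclic.

## 1 Introduction

An agent that senses only part of its environment has to rely on reports from other agents. When the environment changes, old reports must be withdrawn together with everything derived from them. Internet routers face this problem whenever a link fails.

Dung, Hanh and Thang (2006) formalize it in logic programming. Their agents repeatedly send their current conclusions to the agents that need them. A system is *stabilizing* if, once the environment stops changing, the agents settle on a stable model of the union of their programs. Stabilization can fail, but it holds whenever the I/O graph, which records what the communicated atoms depend on, is finite and acyclic. The authors remark that these conditions are strong.

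A weaker condition would be useful if it admitted cheaper systems. This paper examines that possibility for *definite* programs, those without negation, and measures cost by the number of atoms communicated. Definite programs are the natural language for monotone queries such as "the target is reachable" or "the distance is at most $d$".

For counting and for directed reachability, no weaker condition can help by more than a constant factor. We prove lower bounds for all definite stabilizing systems and match them with finite acyclic ones. The bounds are exponentially larger than what negation allows. For counting, the optimum also lies well below the obvious solution: sending a count in unary takes about $n$ atoms, whereas $\Theta(\sqrt n)$ are necessary and sufficient.

Earlier lower bounds for stabilizing protocols (Dolev et al. 1999; Dolev et al. 2016) apply to arbitrary local functions, so they cannot detect the effect of negation. The known bound for majority is logarithmic. To our knowledge, the separations below are new.

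Section 2 recalls the agent model. Section 3 introduces an example, formalizes the problem and states the results. Section 4 discusses related work and open questions. The longer proofs are in the appendices.

## 2 Preliminaries: Logic Programs and Information Agents

A logic program is a set of ground clauses. It is *definite* if no clause contains a negative literal. The only stable model (Gelfond and Lifschitz 1988) of a definite program is its least model, which can only grow when facts are added. The *dependency graph* has an edge from the head of each clause to each atom of its body. A program is *acyclic* if this graph has no infinite path, and it then has exactly one stable model.

The following definitions are from Dung et al. (2006). An agent $A_i$ has

- an acyclic program $IDB_i$,
- a set $HBE_i$ of environment atoms that it senses,
- a set $HIN_i$ of input atoms, and
- an initial state.

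The sets $head(IDB_i)$, $HBE_i$ and $HIN_i$ are disjoint. Their union is $HB_i$, and we take $IDB_i$ to mention only atoms of $HB_i$.

In a system, no environment atom is the head of a clause, and an atom defined by several agents has the same clauses in each. Every input atom is defined or sensed by some agent. The atoms that $A_j$ supplies to $A_i$ form the set
$$D(i,j)=HIN_i\cap\bigl(head(IDB_j)\cup HBE_j\bigr).$$

An *environment* $E$ is the set of environment atoms that are currently true. The state of $A_i$ consists of $E\cap HBE_i$ and an input database $IN_i\subseteq HIN_i$. Its model $M_i$ is the stable model of $IDB_i\cup(E\cap HBE_i)\cup IN_i$.

A transition either changes $E$ arbitrarily or is a communication $j\leadsto i$, which replaces $IN_i$ by
$$(IN_i\setminus D(i,j))\cup(M_j\cap D(i,j)).$$
A *run* is an infinite sequence of transitions from the initial state. It has finitely many environment changes, and it contains $j\leadsto i$ infinitely often whenever $D(i,j)\neq\emptyset$.

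A system is *stabilizing* if every run has the following property. If $E$ is its final environment, there is a stable model $M$ of $\bigcup_i IDB_i\cup E$ such that, from some point on, $M_i=M\cap HB_i$ for all $i$.

The *I/O graph* is the part of the dependency graph of $\bigcup_i IDB_i$ that is reachable from input atoms. A system is *IO-acyclic* if this graph has no infinite path, and *IO-finite* if the graph is finite.

**Theorem 2.1** (Dung et al. 2006, Theorem 3.3). *A system that is both IO-acyclic and IO-finite is stabilizing.*

The hypothesis does not involve the initial state. We apply the theorem only to *finite acyclic* systems, meaning those with finitely many atoms and clauses for which $\bigcup_i IDB_i$ is acyclic.

## 3 Examples and Problem Formalization

**Example 3.1.** Consider a chain of $n$ triangles.

```
      c1            c2                  cn
     /  \          /  \                /  \
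   a1 -- b1 ---- a2 -- b2 -- ... --  an -- bn
```

As in the routing example of Dung et al., every node is an agent, and links are undirected, have length one and are sensed at both ends. Agent $b_n$ must decide whether its distance from $a_1$ is at most $3n-1-\lceil n/2\rceil$.

Write $u_i$ for $link(a_i,b_i)$. When all other links are intact, the answer is yes exactly if at least half of the $u_i$ are true.

With negation, the agents can pass on a running count in binary. Without it, they can count in unary:
$$cnt(i,0)\leftarrow\qquad cnt(i,d)\leftarrow cnt(i-1,d)\qquad cnt(i,d+1)\leftarrow cnt(i-1,d),\ u_i .$$
This puts up to $n$ atoms on a link. We shall see that messages travelling in both directions do much better, though they cannot match the binary count.

### 3.1 Problem Formalization

**Definition 3.1.** A *task* specifies

- finitely many agents and the finite sets of atoms they sense,
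- an undirected *network* on the agents,
- a set $Q$ of environments, called the *query*, and
- an answering agent $A_*$.

The query is *monotone* if it is closed under supersets. Sensors are *private* if no atom is sensed by two agents.

**Definition 3.2.** A system with the given agents and sensors *solves* the task if

1. it is stabilizing,
2. $D(i,j)=\emptyset$ unless $A_i$ and $A_j$ are adjacent, and
3. there is an atom $q$ such that, in every run, the final model of $A_*$ contains $q$ exactly if the final environment is in $Q$.

As in the original model, the ability to communicate does not depend on the environment.

**Definition 3.3.** The link between $A_i$ and $A_j$ *carries* the atoms in $D(i,j)\cup D(j,i)$. The *width* of a system is the largest number of atoms carried by one link. A set $K$ of agents *sends* the atoms in
$$out(K)=\bigcup_{A_j\in K,\ A_i\notin K}D(i,j).$$

We describe finite acyclic systems by listing atoms in order. Each atom has an owner. It is a Boolean function of what the owner senses and of earlier atoms of the owner or its neighbours. Disjunctive normal forms give the clauses, and atoms that are identically false are dropped. If all the functions are monotone, the system is definite. By Theorem 2.1, it stabilizes to the listed values.

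### 3.2 Silent Failures

In this subsection the system is definite and stabilizing. Let $M(E)$ be the least model of $\bigcup_i IDB_i\cup E$. Then $E\subseteq E'$ implies $M(E)\subseteq M(E')$.

The first lemma says that beliefs which support one another must be true, since otherwise the agents could hold them forever.

**Lemma 3.1.** *Let $E$ be an environment. Suppose that each agent $A_i$ is assigned an environment $E_i$ so that, for all $i$ and $j$,*

*(a) $E_i\cap HBE_i\subseteq E$, and*

*(b) $M(E_i)\cap D(i,j)\subseteq M(E_j)$.*

*Then $M(E_i)\cap HB_i\subseteq M(E)$ for every $i$.*

*Proof.* In a run with final environment $E_i$, agent $A_i$ ends with input $M(E_i)\cap HIN_i$ and model $M(E_i)\cap HB_i$. Its program is definite. So, by (a), in environment $E$ we have
$$IN_i\supseteq M(E_i)\cap HIN_i\quad\Longrightarrow\quad M_i\supseteq M(E_i)\cap HB_i. \tag{1}$$

Now make every environment atom true and let the system stabilize. Then change the environment to $E$ and continue the run with no further change.

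Just after this change, the left side of (1) holds for every agent. A transition $j\leadsto i$ preserves it, because (b) and (1) give
$$M(E_i)\cap D(i,j)\subseteq M(E_j)\cap HB_j\subseteq M_j.$$
Hence the right side of (1) holds forever. Eventually $M_i=M(E)\cap HB_i$. ∎

Let $u\in E$ be sensed only by agents in $K$. Call $u$ *silent for $K$ in $E$* if
$$M(E\setminus\{u\})\cap out(K)=M(E)\cap out(K).$$
Failures that are silent one at a time also go unnoticed together.

**Lemma 3.2.** *Let $K_1,\dots,K_r$ be disjoint sets of agents, and let $u_a$ be silent for $K_a$ in $E$ for each $a$. Then every agent $A_i$ outside these sets satisfies*
$$M(E\setminus\{u_1,\dots,u_r\})\cap HB_i=M(E)\cap HB_i .$$

*Proof.* Apply Lemma 3.1 to $E\setminus\{u_1,\dots,u_r\}$. Assign $E\setminus\{u_a\}$ to the agents of $K_a$, and $E$ to all others. Condition (a) holds because $u_a$ is sensed only in $K_a$.

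Condition (b) is immediate if the sender lies in no $K_a$, or if sender and receiver lie in the same one. Otherwise the sender $A_j$ lies in some $K_a$ and the receiver $A_i$ does not. Then
$$M(E_i)\cap D(i,j)\subseteq M(E)\cap out(K_a)\subseteq M(E\setminus\{u_a\}).$$
This gives one inclusion, and monotonicity of $M$ gives the other. ∎

### 3.3 Counting

Near the threshold, Lemma 3.2 forces most groups of agents to report a single failure. An averaging argument then finds one group that has to report many consecutive failures.

**Lemma 3.3.** *Suppose that a definite system solves a task, and that the following conditions hold.*

- *There are environment atoms $u_1,\dots,u_n$ such that, when all other environment atoms are true, the query holds exactly if at least $\theta=\lceil n/2\rceil$ of the $u_i$ are true.*
- *For some $h\ge1$ with $4h^2\le n$, there are disjoint sets of agents $K_1,\dots,K_{2h}$, none containing $A_*$.*
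- *For each $j$, there are $h$ of the $u_i$ that are sensed only in $K_j$.*

*Then $|out(K_j)|\ge(h+1)/4$ for some $j$.*

*Proof.* Consider the cube $\{1,\dots,h\}^{2h}$, and write $|x|$ for the sum of the coordinates of a point $x$. Divide the cube into bands
$$B_a=\{x: a\le|x|<a+h\},\qquad a=2h,3h,\dots,2h^2 .$$
The cube has $h^{2h}$ points and $2h\cdot h^{2h-1}=2h^{2h}$ axis-parallel lines. Each line meets at most two bands. Hence some nonempty band $B=B_a$ is met by at most $4|B|$ lines.

Order the $h$ chosen atoms of each $K_j$. Of the other $n-2h^2$ atoms $u_i$, fix $\theta-a$ to be true and the rest to be false. This is possible because $a\le2h^2\le\theta\le n-2h^2$. Fix all environment atoms other than the $u_i$ to be true.

For $x\in\{0,\dots,h\}^{2h}$, let $E(x)$ be the environment in which exactly the first $x_j$ chosen atoms of each $K_j$ are true. Then $E(x)\in Q$ exactly if $|x|\ge a$.

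Call $j$ *active* at $x\in B$ if the $x_j$-th atom of $K_j$ is not silent for $K_j$ in $E(x)$. Suppose that $h$ indices were inactive at $x$. By Lemma 3.2, making the corresponding $h$ atoms false would leave $q$ true. It would also lower the sum to $|x|-h<a$, a contradiction. So at least $h+1$ indices are active at every point of $B$.

Assign each active pair $(x,j)$ to the line through $x$ in direction $j$. There are at least $(h+1)|B|$ pairs and at most $4|B|$ lines. So some line, say in direction $j$, receives at least $(h+1)/4$ pairs.

As $x_j$ decreases along this line, the set $M(E(x))\cap out(K_j)$ never grows. It loses an atom at each assigned pair. ∎

In the *majority task*, agents $A_1,\dots,A_n$ form a line and $A_i$ senses one atom $u_i$. Agent $A_n$ answers whether at least $\lceil n/2\rceil$ of these atoms are true.

**Theorem 3.1.** *For the majority task with $n\ge4$:*

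1. *A finite acyclic system with negation solves it with width at most $\lceil\log_2n\rceil$.*
2. *Every definite system that solves it has width greater than $\sqrt n/16$.*
3. *A definite finite acyclic system solves it with width $O(\sqrt n)$.*

*Proof.* For part 1, pass on the running count in binary.

For part 2, put $h=\lfloor\sqrt n/2\rfloor$. Cut the first $2h^2$ agents into $2h$ groups of $h$ consecutive agents. By Lemma 3.3, one group sends more than $\sqrt n/8$ atoms, and it has at most two links to the other agents.

For part 3, see Appendix A. ∎

**Corollary 3.1.** *The least width of a definite system solving the routing task of Example 3.1 is $\Theta(\sqrt n)$. With negation, width $O(\log n)$ suffices.*

*Proof.* For the lower bound, apply Lemma 3.3 to $2h$ groups of $h=\lfloor\sqrt n/2\rfloor$ consecutive triangles, starting from the first.

For the upper bounds, note that the query holds exactly if $a_1$ is connected to $b_n$ and at least $\lceil n/2\rceil$ of the $u_i$ are true. Definite clauses compute connectivity from left to right with one atom per link. Theorem 3.1 handles the majority along the path $b_1,a_2,b_2,\dots,b_n$, with the $a_i$ acting as relays. ∎

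### 3.4 Reachability

The *reachability task* has a source $s$, a target $t$ and routers $1,\dots,k$. Any two of these agents may communicate. There is an environment atom $link(v,j)$ for each $v\neq t$ and $j\notin\{s,v\}$. These links are directed, and $link(v,j)$ is sensed only by $j$. The target answers whether it can be reached from the source.

**Example 3.2.** The usual program makes router $j$ send just one atom:
$$r(j)\leftarrow link(s,j)\qquad\qquad r(j)\leftarrow link(i,j),\ r(i).$$
Started with empty inputs, it is correct as long as links only appear. For $k\ge2$ it is not stabilizing, because two routers that have been cut off can confirm each other's reachability forever.

Theorem 2.1 suggests a repair: unroll the recursion $k$ times. Without negation, this is within a factor of about two of the best possible.

**Theorem 3.2.** *For the reachability task with $k\ge2$:*

1. *A system with negation solves it with each router sending at most $\lceil\log_2(k+1)\rceil$ atoms.*
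2. *In every definite system that solves it, the routers send at least $k(k-1)/2$ distinct atoms in total. Hence some router sends at least $(k-1)/2$.*
3. *A definite finite acyclic system solves it with each router sending at most $k$ atoms.*

*Proof.* See Appendix B. ∎

### 3.5 The Largest Possible Gap

Can negation save more than an exponential? On trees with private sensors we have an exact answer for systems that work from every initial state.

**Theorem 3.3.** *Let $w\ge1$, and consider tasks with a monotone query, private sensors and a tree network.*

1. *Suppose that a system of width at most $w$ solves such a task from every initial state, as every finite acyclic solution does. Then a definite finite acyclic system of width at most $2^w-1$ solves it.*
2. *One such task, on a line, has a finite acyclic solution of width at most $w$, while every definite solution has width at least $2^w-1$.*

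*Proof.* See Appendix C. ∎

Part 1 needs both the tree network and the private sensors.

**Theorem 3.4.** *In each of the following settings, there are tasks with monotone queries that finite acyclic systems of width 1 solve, while definite solutions need the stated width.*

1. *There are $N$ agents, for arbitrarily large $N$, in a network of degree at most three, and each senses at most one private atom. Every definite solution has width $\Omega(\sqrt N/\log N)$.*
2. *There are two agents and $3n$ environment atoms, of which $n$ are sensed by both. For all large $n$, every definite solution has width at least $n/16$.*

*Proof.* See Appendix D. ∎

## 4 Related Works and Conclusions

The model, the routing setting and the failure in Example 3.2 come from Dung et al. (2006), who do not study message length.

The closest quantitative work is that of Dolev et al. (2016) on stateless protocols. They splice fixed points together across a cut, and obtain a bound of $\frac14\log\lfloor n/2\rfloor$ bits for label-stabilizing majority on a bidirectional ring. Dolev et al. (1999) prove logarithmic memory bounds for silent self-stabilization. Lemma 3.1 is an ordered version of this standard splicing argument. Counting fixed points cannot give our majority bound, since the binary counter is subject to the same count. The additional step is the averaging in Lemma 3.3.

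Counting changes along a chain of inputs goes back to Markov (1958). Adversaries that force some site to report are familiar from distributed threshold monitoring (Cormode et al. 2011), and Appendices B and C use that idea.

Three standard devices appear in our constructions. The interval code in Appendix A is a group-testing design for consecutive positives (Colbourn 1999). Part 1 of Theorem 3.2 is the bounded distance-vector algorithm used in RIP (Hedrick 1988). Appendix D uses cover-free families (Kautz and Singleton 1964).

Negation is known to help with monotone problems in circuits (Razborov 1985; Tardos 1988) and in Datalog (Afrati et al. 1995). Those results concern computational power, whereas our agents may compute any monotone function for free. Majority itself has monotone circuits of size $O(n\log n)$ (Ajtai et al. 1983). Ameloot et al. (2013) show that monotone queries on a fixed input can be evaluated without coordination. Example 3.2 and Theorem 3.2 show what definite programs can pay when facts may also be withdrawn.

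We have shown that Theorem 2.1 already covers optimal definite systems, up to constant factors, for majority on a line and for directed reachability. Two questions remain open.

- For two agents with private sensors, Theorem 3.3 gives an exponential upper bound on the cost of removing negation. We have no superlinear lower bound.
- Theorem 3.2 assumes that each link is sensed at one end. We do not know the cost of reachability when links are undirected and sensed at both ends.

## Appendix A. Proof of Theorem 3.1, Part 3

The agents sweep the line in alternating directions and refine estimates of partial sums. An estimate of the sum ahead tells an agent which values of the sum behind it matter. The agent then needs to transmit accurately only within that window.

**Lemma A.1.** *For $n,L\ge1$, there are subsets $C(0),\dots,C(n)$ of a set of $2L+4\lceil\log_2(n+1)\rceil$ atoms with the following property. If $I\subseteq\{0,\dots,n\}$ is an interval of at most $L$ integers and $C(y)\subseteq\bigcup_{z\in I}C(z)$, then $y\in I$.*

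*Proof.* Let $\beta(y)=\lfloor y/L\rfloor$. The set $C(y)$ contains the residue $y\bmod 2L$. For each of the $\lceil\log_2(n+1)\rceil$ bit positions $p$, it also contains the triple
$$(\beta(y)\bmod2,\ \ p,\ \ p\text{-th bit of }\beta(y)).$$

Suppose that $C(y)$ lies in the union. Then some $z\in I$ has $z\equiv y\pmod{2L}$, so $\beta(z)$ and $\beta(y)$ have the same parity. On $I$, the function $\beta$ takes only one value of that parity. The triples therefore force $\beta(y)=\beta(z)$, and so $y=z$. ∎

For an integer $\ell$ and $0\le y\le n$, let $C[\ell,y]$ be the union of the $C(z)$ with $\max(0,\ell)\le z\le y$. For a set $T$ of atoms, let $dec(T)$ be the largest $z$ with $C(z)\subseteq T$, or $0$ if there is none.

The set $C[\ell,y]$ grows when $y$ increases or $\ell$ decreases, and $dec$ is monotone. Moreover,
$$\ell\le y\ \Longrightarrow\ dec(C[\ell,y])\ge y, \tag{2}$$
$$y<\ell+L\ \Longrightarrow\ dec(C[\ell,y])\le y. \tag{3}$$
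Here (2) is immediate and (3) follows from Lemma A.1.

**The system.** We handle an arbitrary threshold $\theta$. We may assume $n=m^2$ with $m=4^R$ and $R\ge1$, since $A_n$ can simulate extra agents whose atoms are false. This increases $n$ by a factor of at most 16.

Cut the line into $m$ blocks of $m$ agents. The last agent of each block is its *leader*. It learns the number of true atoms in the block by a unary count, which takes $m$ atoms per link. From now on the other agents only relay messages.

Call an environment *positive* if at least $\theta$ atoms are true, and *negative* otherwise. A quantity $p$ is an *$e$-estimate* of $P$ if
$$p\ge P-e\ \text{ in positive environments},\qquad p\le P\ \text{ in negative environments}.$$
Put $e_r=2m\cdot4^r$.

There are passes $r=R-1,\dots,0$ in alternating directions, the last one running towards $A_n$. Each pass has its own atoms. In pass $r$, number the leaders $1,\dots,m$ in the direction of travel, and let $x_j$ be the count of leader $j$. Put
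$$P_j=\sum_{i<j}x_i,\qquad S_j=\sum_{i>j}x_i,\qquad g=2^r,\qquad L=10m/g .$$
Note that $g^3L=e_r+e_{r+1}$.

Before the pass, leader $j$ holds an $e_{r+1}$-estimate $s_j$ of $S_j$. For the first pass we take $s_j=0$, which is valid because $e_R=2n$. The pass gives leader $j$ an $e_r$-estimate $p_j$ of $P_j$. When the direction is reversed, this is the estimate that the next pass needs.

Leader $j$ receives a set $T$ of code atoms and a number $d$ in unary. Leader 1 uses $T=\emptyset$ and $d=0$. Leader $j$ sets
$$p_j=g^3\,dec(T)+g^2d .$$
If $j<m$, it sends the following to the next leader.

- If $g\nmid j$, it sends $T$ and the number $d+\lfloor x_j/g^2\rfloor$.
- If $g\mid j$, it sends $C[\ell,y]$ and the number $0$, where
$$y=\left\lfloor\frac{\min(n,\ p_j+x_j)}{g^3}\right\rfloor,\qquad \ell=\left\lceil\frac{\theta-s_j}{g^3}\right\rceil-L .$$

The number $d$ is reset at every $g$-th leader, so it never exceeds $g\cdot m/g^2=m/g$. We send it as the atoms "$d\ge1$", …, "$d\ge m/g$", and read it as the number of these atoms that are true.

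Since $\ell$ can only decrease as $s_j$ increases, every atom sent is a monotone function of earlier atoms. The system is therefore definite, finite and acyclic.

**Negative environments.** We show $p_j\le P_j$ by induction on $j$. We have $p_1=0$, and the step is clear when $g\nmid j$. When $g\mid j$,
$$g^3y\le P_{j+1}<\theta-S_j\le\theta-s_j .$$
Hence $y<\ell+L$, and (3) gives $p_{j+1}\le g^3y\le P_{j+1}$.

**Positive environments.** Charge $g^2-1$ to each leader $i$ with $g\nmid i$, and $g^3-1$ to each leader with $g\mid i$. Let $\lambda_j$ be the total charge of the leaders before $j$. Then
$$\lambda_j\le mg^2+(m/g)g^3=e_r .$$
We show $p_j\ge P_j-\lambda_j$ by induction on $j$. Again only the case $g\mid j$ needs an argument. Since $P_{j+1}\le n$,
$$g^3y\ \ge\ P_{j+1}-\lambda_{j+1}\ \ge\ \theta-S_j-e_r\ \ge\ \theta-s_j-e_{r+1}-e_r\ =\ \theta-s_j-g^3L .$$
Hence $y\ge\ell$, and (2) gives $p_{j+1}\ge g^3y\ge P_{j+1}-\lambda_{j+1}$.

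**The answer and the width.** In the last pass $g=1$, so all charges are zero. Thus $p_m+x_m\ge\theta$ holds exactly in the positive environments. This monotone condition defines $q$.

The width is at most
$$m+\sum_{r=0}^{R-1}\left(\frac{21m}{2^r}+4\lceil\log_2(n+1)\rceil\right)\le43m+O(\log^2n)=O(\sqrt n).\qquad ∎$$

## Appendix B. Proof of Theorem 3.2

**Part 1.** Router $j$ computes a number $h_j\in\{1,\dots,k+1\}$ and sends $h_j-1$ in binary. Bit patterns outside the range are read as the value $k+1$.

If $link(s,j)$ holds, then $h_j=1$. Otherwise $h_j$ is the minimum of $k+1$ and the numbers $1+h_i$, taken over the stored values $h_i$ of the routers $i$ with $link(i,j)$. The target derives $q$ if $link(s,t)$ holds, or if some router $i$ has $link(i,t)$ and $h_i\le k$.

Let $d_j$ be the distance from $s$ to $j$ in the final environment, or $k+1$ if $j$ is unreachable. We claim that, for each $c\ge1$, all computed and stored values eventually satisfy
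$$\min(h_j,c)=\min(d_j,c).$$
This is trivial for $c=1$. Once the stored values satisfy it for $c$, the computed values satisfy it for $c+1$. After one more communication from every sender to each of its receivers, so do the stored values. Taking $c=k+1$ shows that the state becomes constant with the correct answer.

It remains to make the limit a stable model. For each atom $a$ that it senses or receives, an agent introduces a private atom $\bar a$ with the clause $\bar a\leftarrow\neg a$. It writes its functions in disjunctive normal form, using $\neg\bar a$ in place of $a$. Each agent's program is acyclic, and all body literals are negative.

In the limit, a defined atom is true exactly if the body of one of its clauses is true. The reduct therefore consists of the true atoms as facts, and the limit is stable.

**Part 2.** Start with all links present and delete links one at a time. We proceed in phases. At the start of a phase there are a node $v$ and a set $U$ of routers, with $v\notin U$, such that

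- $v$ is reachable from $s$ by a path outside $U\cup\{t\}$,
- all links from $U\cup\{v\}$ to $U\cup\{t\}$ are present, and
- no other link enters $U\cup\{t\}$.

Initially $v=s$ and $U=\{1,\dots,k\}$.

A phase first deletes $link(v,t)$ and sets $J=U$. While $|J|\ge2$, it repeats the following step.

The target is reachable, but deleting $link(v,j)$ for all $j\in J$ would make it unreachable. Apply Lemma 3.2 to the one-agent sets $\{j\}$ with $j\in J$. It shows that some $link(v,j)$ is not silent for $\{j\}$. Delete this link and remove $j$ from $J$. The least model loses an atom that router $j$ sends.

When $J=\{v'\}$, replace $v$ by $v'$ and remove $v'$ from $U$. The three conditions hold again.

The phases with $|U|=k,k-1,\dots,2$ make $k(k-1)/2$ steps in total. The least model only shrinks, so the atoms lost in these steps are distinct.

**Part 3.** For $1\le d<k$ and every other router $i$, router $j$ has the clauses
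$$r(j,1)\leftarrow link(s,j)\qquad r(j,d+1)\leftarrow r(j,d)\qquad r(j,d+1)\leftarrow link(i,j),\ r(i,d).$$
The target has $q\leftarrow link(s,t)$ and $q\leftarrow link(i,t),\ r(i,k)$ for every router $i$. The system is finite and acyclic, and $r(j,d)$ says that $j$ is within distance $d$ of $s$. ∎

## Appendix C. Proof of Theorem 3.3

**Part 1.** Call a state *quiet* if no communication changes it. Equivalently, the models at the two ends of every link agree on the atoms that the link carries. The true ones among these atoms form the *label* of the link. A link has at most $2^w$ possible labels.

We use three facts.

- Every environment has a quiet state, because the system stabilizes.
- Every quiet state gives the correct answer, because it may be taken as the initial state.
- If two quiet states have the same label on a link, taking one on each side of the link gives another quiet state. This uses the tree network and the private sensors.

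Root the tree at $A_*$. Let $v\neq A_*$ be an agent, and let $\tau$ be a label for the link to its parent. Define $G_{v,\tau}(E)$ to hold if there is a quiet state with label $\tau$ on that link in which all true atoms sensed in the subtree of $v$ belong to $E$.

Then $G_{v,\tau}(E)$ holds exactly if there is a quiet state $S$ such that

1. $S$ has label $\tau$ on the parent link of $v$,
2. the true atoms sensed by $v$ in $S$ belong to $E$, and
3. $G_{c,\sigma_c}(E)$ holds for every child $c$, where $\sigma_c$ is the label of $S$ between $c$ and $v$.

In one direction, the state witnessing $G_{v,\tau}(E)$ serves as $S$. In the other, splice the witness for each child into $S$ on that child's subtree.

At the root, replace condition 1 by the requirement that $q$ be true in $S$. By the same argument, the resulting condition says that some subset of $E$ belongs to $Q$. As $Q$ is monotone, this means $E\in Q$.

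Each choice of $S$ thus gives a definite clause, and these clauses form a finite acyclic system in which $v$ sends the atoms $G_{v,\tau}$ to its parent.

Finally, take a quiet state for the empty environment, and let $\tau$ be its label on the parent link of $v$. Then $G_{v,\tau}$ is always true and need not be sent. At most $2^w-1$ atoms remain.

**Part 2.** Put $s=2^w-1$ and $\ell_j=2^{s-j}(s-j)!$ for $0\le j\le s$. Take a line with $\ell_0$ links, on which every agent senses one atom. An agent at one end answers whether fewer than $s$ atoms are false. A binary count of the false atoms, capped at $s$, has width at most $w$.

Consider any definite solution, and let $E_0$ make all atoms true. The *interior* of a set of consecutive links consists of the agents lying between two of them. For $j=0,\dots,s$ we construct an environment $E_j$ and a set $I_j$ of $\ell_j$ consecutive links such that

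- exactly $j$ atoms are false in $E_j$, and none of them is sensed in the interior of $I_j$, and
- every link of $I_j$ carries at least $j$ atoms of $M(E_0)\setminus M(E_j)$.

The case $j=s$ proves the claim. For $j=0$, take all links.

Let $j<s$. Cut $I_j$ into $s-j$ pieces of $2\ell_{j+1}$ consecutive links. The interiors of the pieces are disjoint and do not contain $A_*$. The query holds in $E_j$. It fails if the atom of the middle agent of every piece is made false.

By Lemma 3.2, some piece has a middle agent whose atom $u$ is not silent for the interior of that piece. Put $E_{j+1}=E_j\setminus\{u\}$. One of the two end links of the piece, say $e$, loses an atom between $M(E_j)$ and $M(E_{j+1})$. Let $I_{j+1}$ be the half of the piece that contains $e$.

Suppose that some link $f\in I_{j+1}$ lost no atom. Then $u$ would be silent for the set of all agents on its side of $f$. By Lemma 3.2, no agent on the other side would change its model. The outer end of $e$ is such an agent, which is a contradiction. So every link of $I_{j+1}$ loses a further atom. ∎

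## Appendix D. Proof of Theorem 3.4

**Part 1.** Let $n=4h^2$, and build a circuit for majority as follows. Split the inputs into $4h$ groups of $h$. A tree of binary adders counts each group with $O(h)$ gates and $\lceil\log_2(h+1)\rceil$ outgoing wires. Another $O(h\log n)$ gates add the counts and compare the sum with $n/2$. After copy gates are inserted, every gate meets at most three wires, and there are $N=\Theta(h^2)$ gates.

Make each gate an agent and each wire a link. The input gates sense the inputs, and the output gate answers. The circuit itself is a finite acyclic solution of width 1.

Given a definite solution, apply Lemma 3.3 to the subcircuits of $2h$ of the groups. One of them sends at least $(h+1)/4$ atoms over at most $\lceil\log_2(h+1)\rceil$ links. The width is therefore $\Omega(\sqrt N/\log N)$.

**Part 2.** For large $n$, there is a family $\mathcal F$ of at least $2^{n/16}$ subsets of $\{1,\dots,n\}$ in which no member is contained in the union of two others. To see this, choose $\lfloor(8/7)^{n/3}\rfloor$ subsets uniformly and independently. A given triple violates the condition with probability $(7/8)^n$, so the expected number of violations is below one. Also $\frac13\log_2\frac87>\frac1{16}$. In such a family no member contains another. Fix a linear order $<$ on $\mathcal F$.

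An environment is a triple $(x,y,z)$ of subsets of $\{1,\dots,n\}$. Agent $A_1$ senses $x$ and $z$ and answers. Agent $A_2$ senses $y$ and $z$. The query holds if at least one of the following monotone conditions does:

- $z$ contains three members of $\mathcal F$,
- $z$ contains members $c<d$ with $c\subseteq x$, or
- $x\cap y\cap z$ contains a member.

With negation, $A_2$ sends one atom. It says that $z$ contains a member and that the last such member lies in $y$. This suffices. Agent $A_1$ checks the first two conditions alone, and if they fail, only that last member can satisfy the third.

Now consider a definite solution, and let $X$ be the set of atoms carried by its link. For $c\in\mathcal F$, the environment $E^c=(c,c,c)$ satisfies the query.

Suppose that $M(E^c)\cap X=M(E^d)\cap X$ for some $c<d$. Apply Lemma 3.1 to $E=(d,\ c,\ c\cup d)$, assigning $E^d$ to $A_1$ and $E^c$ to $A_2$. It gives $q\in M(E)$. However, the only members contained in $c\cup d$ are $c$ and $d$, and neither contains the other. So $E$ satisfies none of the three conditions, a contradiction.

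The sets $M(E^c)\cap X$ are therefore distinct, and $2^{|X|}\ge|\mathcal F|\ge2^{n/16}$. ∎

## References

Afrati, F., Cosmadakis, S. S. and Yannakakis, M. 1995. On Datalog vs. polynomial time. *Journal of Computer and System Sciences* 51.

Ajtai, M., Komlós, J. and Szemerédi, E. 1983. An $O(n\log n)$ sorting network. In *Proc. STOC*.

Ameloot, T. J., Neven, F. and Van den Bussche, J. 2013. Relational transducers for declarative networking. *Journal of the ACM* 60.

Colbourn, C. J. 1999. Group testing for consecutive positives. *Annals of Combinatorics* 3.

Cormode, G., Muthukrishnan, S. and Yi, K. 2011. Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms* 7.

Dolev, D., Erdmann, M., Lutz, N., Schapira, M. and Zair, A. 2016. Stateless computation. arXiv:1611.10068.

Dolev, S., Gouda, M. G. and Schneider, M. 1999. Memory requirements for silent stabilization. *Acta Informatica* 36.

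Dung, P. M., Hanh, D. D. and Thang, P. M. 2006. Stabilization of cooperative information agents in unpredictable environment: a logic programming approach. *Theory and Practice of Logic Programming* 6. arXiv:cs/0503028.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Hedrick, C. 1988. Routing Information Protocol. RFC 1058.

Kautz, W. H. and Singleton, R. C. 1964. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10.

Markov, A. A. 1958. On the inversion complexity of a system of functions. *Journal of the ACM* 5.

Razborov, A. A. 1985. Lower bounds on monotone complexity of the logical permanent. *Mathematical Notes* 37.

Tardos, É. 1988. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8.
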